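# Worst-case $L^p$-quantile aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract** $L^p$-quantiles with $1<p<2$ are a compromise between quantiles and expectiles, but they are not subadditive. We determine by how much subadditivity can fail. For risks with given marginal distributions and finite moments of order $p-1$, we give an exact formula for the largest $L^p$-quantile of their sum over all dependence structures. It holds for two otherwise arbitrary risks at levels at least $1/2$, and for any number of risks with nonincreasing densities at every level. It follows from the solution of an optimal transport problem with S-shaped cost. For integrable risks, we also identify the smallest law-invariant coherent risk measure above the $L^p$-quantile. Finally, we compute the worst-case superadditivity ratio at extreme levels for nonnegative risks with comparable heavy tails.

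## 1 Introduction

The $L^p$-quantile of a random variable $Y$ at level $\alpha\in(0,1)$ was introduced in [7]. For $p>1$, write $k=p-1$ and suppose that $\mathbb E|Y|^k<\infty$. Then $q^{(p)}_\alpha(Y)$ is the unique solution $t$ of

$$\mathbb E\,\psi_{\alpha,p}(Y-t)=0,\qquad \psi_{\alpha,p}(x)=\alpha x_+^k-(1-\alpha)x_-^k. \tag{1}$$

The quantile corresponds to $p=1$ and the expectile to $p=2$. Following [8], Girard, Stupfler and Usseglio-Carleve [11] show that orders $p\in(1,2)$ are useful for estimating extreme risk from heavy-tailed data. They also point out a drawback: these risk measures are not coherent in the sense of [1], see [2]. The capital required for a portfolio may thus exceed the total required for its parts.

To measure this excess, one needs the value of

$$\bar q^{(p)}_\alpha=\sup\left\{q^{(p)}_\alpha(Y_1+\dots+Y_n):\ Y_i\sim F_i,\ 1\le i\le n\right\}. \tag{2}$$

This is also the capital that is safe when only the marginal distributions are known.

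Problem (2) has been studied at both ends of the range of $p$. For $p=2$ and $\alpha\ge1/2$ the score in (1) is convex, so comonotone risks are worst [13]. For $p=1$ the question goes back to Kolmogorov. It was solved for two risks in [16, 19], and for risks with monotone densities in [23, 12, 4]. These solutions use the fact that only the upper tails of the marginals matter. Concave functions of the sum are handled in [3, 12] by constructing a smallest sum in convex order.

For $1<p<2$ the score is convex on one half-line and concave on the other, and it depends on the whole distribution. None of these arguments then suffices. Listing all possible laws of the sum is not a practical alternative, since that set is intricate even for two uniform risks [6]. In optimal transport on the line, concave functions of the distance are treated in [17], and functions of the sum with changing convexity in [20] for uniform marginals. We know of no earlier solution of (2) for $1<p<2$.

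Our main result solves (2) for two arbitrary risks when $\alpha\ge1/2$, and for any number of possibly different risks with nonincreasing densities. We cut the score into nested insurance layers and bound each layer by a classical tail problem. The bounds are linked by a single monotonicity constraint, and the substance of the proof is that no other constraint is needed. We also find the coherent risk measure that stands to the $L^p$-quantile as Expected Shortfall stands to the quantile. The infimum corresponding to (2) is not considered.

Section 2 sets out the layer decomposition. Section 3 states the results, first at a fixed level and then at extreme levels. Section 4 gives some numerical values, and the Appendix contains the proofs.

## 2 $L^p$-quantiles of a sum of risks

Let $n\ge2$ and let $F_1,\dots,F_n$ be distribution functions on $\mathbb R$, with survival functions $\bar F_i$ and left-continuous quantile functions $Q_i$. A *coupling* is a vector $(Y_1,\dots,Y_n)$ with these marginals, and $S$ denotes its sum. Probability spaces are enlarged by independent uniform variables when needed. We write $\vee$ and $\wedge$ for maximum and minimum.

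Call $\psi:\mathbb R\to\mathbb R$ *S-shaped* if it is continuous, nondecreasing, convex on $(-\infty,0]$ and concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi(x)/x\to0$ as $|x|\to\infty$. Examples are $\psi_{\alpha,p}$ for $1<p<2$ and the Huber scores of M-quantiles [5].

The sets $\{\psi'>\lambda\}$, $\lambda>0$, are nested bounded intervals, up to null sets. Label them by their length $w$ and denote their endpoints by $a(w)\le0\le b(w)$. Set $a(0)=b(0)=0$ and fill in missing lengths by continuity and linear interpolation. Beyond the largest length, if there is one, move both endpoints at the same speed. Then $-a$ and $b$ are continuous and nondecreasing, and $b(w)-a(w)=w$. If $\nu$ is the image on $(0,\infty)$ of $d\lambda$ under $\lambda\mapsto w$, we have

$$\psi(x)=\int C_w(x)\,\nu(dw),\qquad C_w(x)=a(w)\vee(x\wedge b(w)). \tag{3}$$

We call $[a(w),b(w)]$ a *layer*. For $\psi_{\alpha,p}$ with $1<p<2$, the layers and their weights are

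$$[-s,\kappa s],\qquad (1-\alpha)k(1-k)s^{k-2}\,ds,\qquad\text{where }s>0\text{ and }\kappa=\left(\frac{\alpha}{1-\alpha}\right)^{1/(1-k)}. \tag{4}$$

Finally, for $m\in[0,1]$ and $b\in\mathbb R$, define the *deficit*

$$D(m,b)=\inf\mathbb E\left[(b-S)_+\mathbb 1_A\right],$$

where the infimum runs over all couplings and all events $A$ of probability $m$. It is nondecreasing in both arguments.

## 3 Main results

We use the following moment condition.

$(\mathcal M)$ $\mathbb E[\psi(|Y_i|)-\psi(-|Y_i|)]<\infty$ for all $i$.

For $\psi_{\alpha,p}$ it means $\mathbb E|Y_i|^k<\infty$. We work in either of two settings.

$(\mathcal T)$ There are two risks, and $w\mapsto a(w)+b(w)$ is nondecreasing.

$(\mathcal D)$ Each $F_i$ has a finite left endpoint $Q_i(0)$ and a nonincreasing density on $(Q_i(0),\infty)$.

Condition $(\mathcal T)$ does not restrict the marginals. By (4), for $\psi_{\alpha,p}$ it amounts to $n=2$ and $\alpha\ge1/2$. Condition $(\mathcal D)$ does not restrict $\psi$, and covers for instance Pareto risks with different scales and tail indices. Unlike its counterpart for quantiles, it concerns the whole support.

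### 3.1 The worst case at a fixed level

**Theorem 1** Let $\psi$ be S-shaped. Assume $(\mathcal M)$ and either $(\mathcal T)$ or $(\mathcal D)$. Then, for every $t\in\mathbb R$,

$$\max_{\text{couplings}}\mathbb E\,\psi(S-t)=\max_{m(\cdot)}\int\Big\{a(w)+w\,m(w)-D\big(m(w),t+b(w)\big)\Big\}\,\nu(dw), \tag{5}$$

where $m(\cdot)$ ranges over nondecreasing functions from $(0,\infty)$ to $[0,1]$. For two risks,

$$D(m,b)=\int_{\mathbb R}\big(m-\bar F_1(z)-\bar F_2(b-z)\big)_+\,dz, \tag{6}$$

and under $(\mathcal D)$,

$$D(m,b)=\sup\left\{mw-\sum_{i=1}^n\int_{l_i}^{l_i+w}\bar F_i(z)\,dz:\ w\ge0,\ l_1+\dots+l_n+w=b\right\}. \tag{7}$$

Formulas (6) and (7) concern a single layer and are essentially known. The first comes from the coupling of [16, 19]. The second is a form of the dual bound of [10], with sharpness related to [12, 4]. We prove both for completeness. The new statement is (5).

For $L^p$-quantiles, the optimization over functions reduces to one over a real variable. In both settings $D(m,b)=\int_0^mL(v,b)\,dv$, where $L$ is nondecreasing in $v$. For two risks,

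$$L(v,b)=\operatorname{Leb}\{z:\bar F_1(z)+\bar F_2(b-z)<v\}.$$

**Corollary 1** Let $1<p<2$ and $\mathbb E|Y_i|^k<\infty$ for all $i$. Assume either that $n=2$ and $\alpha\ge1/2$, or that $(\mathcal D)$ holds. Then the supremum in (2) is attained, and $\bar q^{(p)}_\alpha$ is the unique solution $t$ of

$$\int_0^1\max_{r\ge0}\left\{k\int_r^\infty\big(\kappa s-L(v,t+\kappa s)\big)s^{k-2}\,ds-r^k\right\}dv=0. \tag{8}$$

**Remark 1** The optimal dependence can differ from the familiar one, which is comonotone in the body and countermonotone in the tail. Let $Y_1$ be uniform on three points $x_1<x_2<t<x_3$ with $x_3-t>\kappa(t-x_1)$, and let $Y_2$ be uniform on $\{0,\varepsilon,2\varepsilon\}$. For $\psi=\psi_{\alpha,p}$ we have $\psi'(x_3-t)<\psi'(x_1-t)<\psi'(x_2-t)$. For small $\varepsilon$, a first-order expansion shows that the optimal pairs in (5) are $(x_3,0)$, $(x_1,\varepsilon)$ and $(x_2,2\varepsilon)$. □

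**Remark 2** For two arbitrary risks, (5) can fail for $\psi_{\alpha,p}$ at every $\alpha<1/2$. Take two fair Bernoulli risks. Every coupling is a mixture of the comonotone and countermonotone ones. On a shifted layer $[a,b]=[t-s,t+\kappa s]$, the value of the first exceeds that of the second by $(\Lambda(a)-\Lambda(b))/2$, where $\Lambda(x)=(1-|x-1|)_+$.

Take $t$ slightly above $1$ and put $s_0=2(t-1)/(1-\kappa)$. The difference is positive for $s<s_0$, nonpositive for $s>s_0$, and negative just after $s_0$. Choosing $m=1/2$ for $s<s_0$ and $m=1$ otherwise gives the larger of the two values on every layer, which no coupling achieves. □

### 3.2 The coherent envelope

Let $Y$ be integrable with quantile function $Q$, and let $V$ be uniform on $(0,1)$. For $u\in[0,1)$, replace the losses above level $u$ by their mean:

$$Y^{[u]}=Q(V)\mathbb 1_{\{V\le u\}}+\left(\frac1{1-u}\int_u^1Q(v)\,dv\right)\mathbb 1_{\{V>u\}}.$$

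Then define

$$\varrho^{(p)}_\alpha(Y)=\sup_{0\le u<1}q^{(p)}_\alpha\big(Y^{[u]}\big). \tag{9}$$

For $p=1$ this is Expected Shortfall. For $p=2$ and $\alpha\ge1/2$ it is the expectile.

**Theorem 2** Let $1<p<2$ and $\alpha\in(0,1)$, and work on an atomless probability space.

i) $\varrho^{(p)}_\alpha$ is a finite coherent risk measure on $L^1$. It is the smallest law-invariant convex functional on $L^1$ that dominates $q^{(p)}_\alpha$.

ii) If all $n$ marginals equal the law of $Y\in L^1$, then $\bar q^{(p)}_\alpha/n\le\varrho^{(p)}_\alpha(Y)$, and $\bar q^{(p)}_\alpha/n\to\varrho^{(p)}_\alpha(Y)$ as $n\to\infty$.

The corresponding facts for quantiles are in [15, 18]. They were extended to distortion and convex risk measures in [22], but neither class contains the $L^p$-quantiles considered here. Pooling an upper tail, and certifying its optimality by a convex majorant, are ideas from Bayesian persuasion [9, 14]. Coherence comes from a further observation: for $\psi_{\alpha,p}$, all the majorants needed are rescalings of one function.

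### 3.3 The worst case at extreme levels

We now consider heavy-tailed risks.

$(\mathcal H)$ The risks are nonnegative, each $\bar F_i$ is regularly varying with index $-1/\gamma$, where $0<\gamma<1/k$, and $Q_i(\alpha)/\sum_jQ_j(\alpha)\to\lambda_i>0$ as $\alpha\to1$.

With $B$ the Beta function, let $g_p(\gamma)=\gamma/B(p,1/\gamma-k)$. It is shown in [8], and recalled in Equation (9) of [11], that

$$q^{(p)}_\alpha(Y_i)\sim g_p(\gamma)^{-\gamma}Q_i(\alpha)\quad\text{as }\alpha\to1. \tag{10}$$

Among sums of Pareto variables $\lambda_iV_i^{-\gamma}$, with each $V_i$ uniform, there is one, denoted by $T$, that maximizes $\mathbb E(T\wedge b)$ for all $b$ at once; see [12] or Proposition 2 below. Its law is determined by $\mathbb E(T\wedge b)=b-D(1,b)$, with $D$ given by (7) for these Pareto marginals. For two risks, $T=\lambda_1V^{-\gamma}+\lambda_2(1-V)^{-\gamma}$. Put

$$\Theta=\sup_{z>0}z^{1/\gamma-k}\,\mathbb E(T-z)_+^k,\qquad K_p(\gamma)=\frac{(k\gamma)^{k\gamma}(1-k\gamma)^{1-k\gamma}}{1-\gamma}\,g_p(\gamma)^\gamma\quad(\gamma<1). \tag{11}$$

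**Theorem 3** Let $1<p<2$ and assume $(\mathcal H)$.

i) We have
$$\lim_{\alpha\to1}\frac{\bar q^{(p)}_\alpha}{\sum_{i=1}^nq^{(p)}_\alpha(Y_i)}=\big(g_p(\gamma)\Theta\big)^\gamma\in(1,\infty).$$

ii) If $\gamma<1$, this limit is at most $K_p(\gamma)$. It tends to $K_p(\gamma)$ when $\lambda_i=1/n$ and $n\to\infty$.

iii) If $\gamma<1$, then $\varrho^{(p)}_\alpha(Y_i)/q^{(p)}_\alpha(Y_i)\to K_p(\gamma)$ as $\alpha\to1$.

These results apply to conditional distributions given a covariate value $\mathbf x$. Suppose that the assumptions of Theorem 2 in [11] hold, with $1<p<2$ and $\gamma(\mathbf x)<1$. Multiply the extrapolated kernel estimator of that theorem by $K_p(\hat\gamma(\mathbf x))$, where $\hat\gamma(\mathbf x)$ is the tail index estimator used there. By iii) and the continuity of $K_p$, the product estimates the extreme conditional coherent envelope with relative error tending to $0$ in probability.

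## 4 Numerical illustration

The simulations of [11] use $p=1.7$ and tail indices between $0.3$ and $0.5$. The table gives $K_p(\gamma)$ over this range, computed from (11). Its first and last columns are the limiting values for quantiles and expectiles.

| | $p=1$ | $p=1.5$ | $p=1.7$ | $p=2$ |
|---|---|---|---|---|
| $\gamma=0.3$ | 1.43 | 1.12 | 1.07 | 1 |
| $\gamma=0.4$ | 1.67 | 1.19 | 1.10 | 1 |
| $\gamma=0.5$ | 2.00 | 1.29 | 1.16 | 1 |

For $\gamma=0.4$, merging risks can raise an extreme quantile by about 67% above the sum of the individual quantiles. For the $L^{1.7}$-quantile, the limiting excess is at most about 10%, whatever the number of risks and their dependence.

## 5 Appendix

### 5.1 Preliminary results

For $a\le b$, any random variable $S$ and any event $A$,

$$\mathbb E[a\vee(S\wedge b)]\ge a+(b-a)\mathbb P(A)-\mathbb E[(b-S)_+\mathbb 1_A], \tag{12}$$

with equality for $A=\{S>a\}$. Indeed, the right side is the mean of the variable equal to $S\wedge b$ on $A$ and to $a$ elsewhere.

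Write $\mathcal B(m)$ for the integral in (5) with $t=0$.

**Lemma 1** Under $(\mathcal M)$, $\mathcal B(m)$ is well defined in $[-\infty,\infty)$ and the supremum of $\mathbb E\psi(S)$ is attained. Every coupling satisfies $\mathbb E\psi(S)\le\mathcal B(m)$ for the nondecreasing function $m(w)=\mathbb P(S>a(w))$.

*Proof* We have $\mathbb E|C_w(S)|\le\sum_i\mathbb E(|Y_i|\wedge w)$. This bound is $\nu$-integrable, because $\int(x\wedge w)\,\nu(dw)\le\psi(x)-\psi(-x)$ for $x\ge0$. By (12), it also bounds the integrand of $\mathcal B(m)$ from above.

By (3) and dominated convergence, $\mathbb E\psi(S)=\int\mathbb EC_w(S)\,\nu(dw)$ is continuous on the weakly compact set of laws of couplings. The last assertion follows from the equality case of (12). □

**Lemma 2** Formula (6) holds. The infimum is attained by $A=\{V<m\}$ and a coupling equal to $(Q_1(1-V),Q_2(1-m+V))$ on $A$.

*Proof* For any coupling,
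$$\mathbb E[(b-S)_+\mathbb 1_A]=\int\mathbb P(A,\ Y_1\le z,\ Y_2\le b-z)\,dz,$$
and the integrand is at least $(m-\bar F_1(z)-\bar F_2(b-z))_+$. For the stated coupling, the event in the integrand is $\{\bar F_1(z)\le V\le m-\bar F_2(b-z)\}$ up to a null set, so equality holds. □

**Proposition 1** Assume $(\mathcal T)$. Let the marginals put mass $1/N$ on each of $x_1\ge\dots\ge x_N$ and $y_1\ge\dots\ge y_N$, and let $\nu$ be finite with bounded support. Then $\max\mathbb E\psi(S)\ge\mathcal B(m)$ for every nondecreasing $m$ with values in $\{0,1/N,\dots,1\}$.

*Proof* We first perturb the problem. Replace $a(w)$ by $(1-\varepsilon)a(w)-\varepsilon w/3$ and $b(w)$ by $(1-\varepsilon)b(w)+2\varepsilon w/3$. Choose $R$ beyond the support of $\nu$ with $a(R)<x_N+y_N$, and add to $\nu$ the measure $\varepsilon'\operatorname{Leb}$ on $(0,R]$. Both sides of the claimed inequality converge as $\varepsilon'\to0$ and then $\varepsilon\to0$. We may therefore assume that $a+b$ is strictly increasing and that $\nu$ charges every open subinterval of $(0,R]$.

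*Step 1: thresholds.* For $1\le j\le N$, let
$$E_j(b)=\bigcup_{i=1}^j\,[x_i,\ b-y_{j+1-i}],\qquad h_j(w)=w-\operatorname{Leb}E_j(b(w)),$$
where an interval with reversed endpoints is empty. The set $E_j(b)$ equals $\{z:N\bar F_1(z)+N\bar F_2(b-z)\le j-1\}$. Lemma 2 therefore gives

$$N\,D(j/N,b)=\sum_{i=1}^j(b-x_i-y_{j+1-i})_+=\sum_{i=1}^j\operatorname{Leb}E_i(b). \tag{13}$$

Consequently,
$$\mathcal B(m)=\int a\,d\nu+\frac1N\sum_{j=1}^N\int_{I_j}h_j\,d\nu,\qquad I_j=\{w\in(0,R]:Nm(w)\ge j\}.$$

Each $I_j$ has the form $(r_j,R]$ or $[r_j,R]$. Now choose each $I_j$, among all such intervals, to maximize $\int_{I_j}h_j\,d\nu$. A maximizer exists, since a maximizing sequence has a monotone subsequence whose union or intersection is optimal.

We have $h_1\ge\dots\ge h_N$, so exchanging $I_j$ and $I_{j+1}$ when $I_j\subset I_{j+1}$ cannot lower the total. We can thus arrange that $I_1\supset\dots\supset I_N$, each interval still being optimal. It suffices to treat the corresponding $m$. Put $r_0=0$ and $r_{N+1}=R$.

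We claim that

$$r_j>0\quad\Longrightarrow\quad E_j(b(r_j))\text{ is an interval of length }r_j. \tag{14}$$

The function $h_j$ is continuous, and $h_j(R)>0$ because $E_j(b)\subset[x_N,b-y_N]$. Optimality thus gives $r_j<R$ and, if $r_j>0$, $h_j(r_j)=0$.

Suppose that $E_j(b(r_j))$ had two or more components. The right end of each moves at unit speed with $b$. Hence, for $w$ slightly above $r_j$,
$$h_j(w)\le(w-r_j)-2\big(b(w)-b(r_j)\big)=(a+b)(r_j)-(a+b)(w)<0.$$
Shortening $I_j$ would then increase its integral. This proves (14).

*Step 2: a matching.* We construct matchings $\pi_N,\pi_{N-1},\dots$ of the $x$'s with the $y$'s. The pair $(i,i')$ has sum $x_i+y_{i'}$. In $\pi_j$, exactly $j$ pairs are called active, and the following holds.

$(P_j)$ The active pairs with sum at most $b(r_{j+1})$ are exactly the pairs $(i,j+1-i)$, $1\le i\le j$, with sum at most $b(r_{j+1})$.

Start with $\pi_N=\{(i,N+1-i)\}$, all pairs being active. Given $\pi_j$, stop if $r_j=0$. Otherwise write $a=a(r_j)$ and $b=b(r_j)$, and let
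$$J=\{i\le j:x_i+y_{j+1-i}\le b\}.$$
This set indexes the nonempty intervals in $E_j(b)$, and both endpoints of these intervals are nonincreasing in $i$.

If $i<i'$ are consecutive elements of $J$, the connectedness in (14) forces $x_i\le b-y_{j+1-i'}$. Every index between $i$ and $i'$ then belongs to $J$, so $i'=i+1$. Thus $J=\{i_1,\dots,i_2\}$ and $E_j(b)=[x_{i_2},b-y_{j+1-i_1}]$. Since this interval has length $b-a$, we obtain

$$x_i+y_{j-i}\le b\quad(i_1\le i<i_2),\qquad x_{i_2}+y_{j+1-i_1}=a. \tag{15}$$

To form $\pi_{j-1}$, replace the pairs $(i,j+1-i)$, $i\in J$, by the active pairs $(i,j-i)$, $i_1\le i<i_2$, and the inactive pair $(i_2,j+1-i_1)$. The same points are used. If $x_i+y_{j-i}\le b$, then both $i$ and $i+1$ belong to $J$. Together with (15), this gives $(P_{j-1})$.

The inactive pair consists of the smallest $x$ and the smallest $y$ involved. By (15), all old and new sums involved therefore lie in $[a,b]$, and their total is unchanged. The step thus leaves $\mathbb EC_w(S)$ unchanged for every $w\ge r_j$.

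*Step 3: conclusion.* Fix $w\in(0,R]$ and let $j=Nm(w)$, so that $r_j\le w\le r_{j+1}$. Since $r_{j+1}>0$, the matching $\pi_j$ has been constructed. Apply (12) to it, with $A$ the set of active pairs. By $(P_j)$ and (13),
$$\mathbb EC_w(S)\ge a(w)+w\,m(w)-D(m(w),b(w)).$$
Later steps have thresholds at most $w$ and do not change the left side. The final matching therefore satisfies this inequality for every $w$. Integrate against $\nu$. □

Under $(\mathcal D)$ we use the following theorem of Wang and Wang [21, Theorem 3.2].

**(JM)** Let $G_1,\dots,G_n$ have nonincreasing densities on their supports $[l_i,l_i+w_i]$, and means $e_i$. If $\sum_i(e_i-l_i)\ge\max_iw_i$, then they have a coupling with constant sum.

We also need the bound of [10]. If $w=b-\sum_il_i\ge0$, then $(b-S)_+\ge w-\sum_i\big((Y_i-l_i)_+\wedge w\big)$. Hence

$$D(m,b)\ge mw-\sum_i\int_{l_i}^{l_i+w}\bar F_i(z)\,dz. \tag{16}$$

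Suppose for now that $(\mathcal D)$ holds with bounded supports. Each $Q_i$ is then continuous, increasing and convex on $[0,1]$. For $u\in[0,1]$ and $z\in[0,\infty)^n$ with $|z|=\sum_iz_i\le1-u$, put
$$v_i=u+|z|-z_i,\qquad \mu=1-u-|z|.$$
The *box* at $(u,z)$ consists of the quantile levels $(v_i,1-z_i)$ of each risk $i$. These intervals all have length $\mu$. Define
$$H_j(u,z)=Q_j(1-z_j)+\sum_{i\ne j}Q_i(v_i),\qquad \delta(u,b,z)=b\mu-\sum_i\int_{v_i}^{1-z_i}Q_i(v)\,dv.$$
The function $H_j$ is convex, and nondecreasing in $u$ and in each $z_i$ with $i\ne j$. Moreover $\partial\delta/\partial z_j=H_j-b$. Let $Z(u,b)$ be the set of $z$ for which $H_j(u,z)\le b$ for all $j$.

**Lemma 3** Assume $(\mathcal D)$ with bounded supports, and let $D(1-u,b)>0$. Then $Z(u,b)$ has a least element $z$ in the coordinatewise order. It satisfies $H_j(u,z)=b$ whenever $z_j>0$, and $D(1-u,b)=\delta(u,b,z)$. Equality holds in (16) for $m=1-u$ and $l_i=Q_i(v_i)$.

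*Proof* Consider moving from a point $y$ to the point whose $j$th coordinate is larger by $\eta$. This removes from the box the top $\eta$ levels of risk $j$ and the bottom $\eta$ levels of every other risk. Couple these pieces together. If $H_j(u,y)>b$ and $\eta\le\eta_0$, their sum is at least $b-o(1)$, uniformly as $\eta_0\to0$.

If $Z(u,b)$ contained no point with $\mu>0$, finitely many such moves from $y=0$ would exhaust the box. This would give $D(1-u,b)=0$. So $Z(u,b)$ contains such a point.

The set $Z(u,b)$ is compact, and the monotonicity of the $H_j$ makes it stable under coordinatewise minima. It therefore has a least element $z$, and $\mu>0$ there. If $z_j>0$ and $H_j(u,z)<b$, we could decrease $z_j$ slightly and stay in $Z(u,b)$. Hence $H_j(u,z)=b$ whenever $z_j>0$.

If $y\le z$ and $y\ne z$, then $H_j(u,y)>b$ for some $j$, and monotonicity forces $y_j<z_j$. We can thus reach $z$ from $0$ by finitely many of the above moves. Let $G_i$ be the law of $Q_i$ on the levels of the box at $(u,z)$. Letting $\eta_0\to0$ gives

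$$D(1-u,b)\le\mu\,\mathbb E(b-S')_+ \tag{17}$$

for the sum $S'$ of any coupling of $G_1,\dots,G_n$.

Put $l_i=Q_i(v_i)$ and $w=b-\sum_il_i$. Since $H_i\le b$, each $G_i$ is supported in $[l_i,l_i+w]$, where its density is nonincreasing. If $\delta\le0$, the means of the $G_i$ add up to at least $b$. Then (JM) and (17) give $D(1-u,b)=0$. So $\delta>0$.

Now mix each $G_i$ with the uniform law on $[l_i,l_i+w]$, using a common weight. This increases $G_i$ stochastically. Since $\sum_il_i+nw/2\ge b$, the weight can be chosen so that the new means add up to $b$. By (JM), the mixtures have a coupling with sum $b$. The $G_i$ therefore have a coupling with $S'\le b$, and (17) gives $D(1-u,b)\le\delta$.

Finally, $Q_i(1-z_i)\le l_i+w$, with equality if $z_i>0$. Hence
$$\int_{l_i}^{l_i+w}\bar F_i(x)\,dx=wz_i+\int_{v_i}^{1-z_i}(Q_i(v)-l_i)\,dv.$$
The right side of (16) thus equals $\delta$, which gives the reverse inequality. □

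**Proposition 2** Assume $(\mathcal D)$. Then (7) holds. Let $\mathcal C\subset[0,1]\times\mathbb R$ be totally ordered in the coordinatewise order. There is a single coupling such that

$$\mathbb E[a\vee(S\wedge b)]\ge a+(b-a)m-D(m,b)\qquad\text{for all }(m,b)\in\mathcal C\text{ and }a\le b. \tag{18}$$

*Proof* First let the supports be bounded and $\mathcal C$ be finite. Formula (7) follows from Lemma 3 and (16), with $w=0$ when $D=0$. Since $S$ is bounded, $D$ is continuous.

Choose a continuous path $(u(s),b(s))$, $0\le s\le1$, through all points $(1-m,b)$ with $(m,b)\in\mathcal C$. Take $u$ nondecreasing from $0$ to $1$, and $b$ nonincreasing with $b(0)>\sum_iQ_i(1)$. The function $d(s)=D(1-u(s),b(s))$ satisfies $d(0)>0=d(1)$. Let $s^*$ be its first zero, and for $s<s^*$ let $z(s)$ be given by Lemma 3. The sets $Z(u(s),b(s))$ decrease, so $z(s)$ is nondecreasing. Also $z(0)=0$.

*Step 1: $z(\cdot)$ is continuous.* Fix $s<s^*$ and write $u,b,z$ for the values at $s$. The left limit of $z(\cdot)$ belongs to $Z(u,b)$ and is at most $z$, so it equals $z$.

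The right limit $z'\ge z$ satisfies $\delta(u,b,z')=d(s)>0$, and $H_j(u,z')=b$ whenever $z'_j>0$. Suppose that $e=z'-z\ne0$, and follow the ray $z'+\theta e$, $\theta\ge0$, until $\mu=0$. For each $j$ with $e_j>0$ we have $H_j(u,z)\le b=H_j(u,z')$. By convexity, $H_j\ge b$ on the ray. Hence $\delta$ is nondecreasing along it. But $\delta$ is positive at its start and zero at its end, a contradiction.

Set $z(s^*)=\lim_{s\uparrow s^*}z(s)$. At $s^*$ we have $\delta=0$ and $H_j\le b(s^*)$ for all $j$. The final box is therefore either empty or, by (JM), has a coupling with constant sum $b(s^*)$.

*Step 2: the coupling.* We combine three kinds of scenarios.

1. For $s<s^*$, the vector $(Q_i(v_i(s)))_{i\le n}$, with weight $du(s)$. Its sum is at most $b(s)$.
2. For $s<s^*$ and each $j$, the same vector with its $j$th entry replaced by $Q_j(1-z_j(s))$, with weight $dz_j(s)$. Its sum equals $b(s)$ for $dz_j$-almost every $s$.
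3. The constant-sum coupling of the final box, with weight $\mu(s^*)$.

For risk $i$, the level $v_i(s)$ receives weight $du+\sum_{j\ne i}dz_j=dv_i$, and the level $1-z_i(s)$ receives weight $dz_i$. By Step 1, the scenarios of the first two kinds with parameter at most $s$ therefore use exactly Lebesgue measure on $[0,v_i(s)]\cup[1-z_i(s),1]$. So we have defined a coupling, and the remaining scenarios fill the box at $s$.

For $s\le s^*$, let $A_s$ be the complement of the scenarios of the first kind with parameter at most $s$. It has probability $1-u(s)$. On $A_s$, the sum is at least $b(s)$ outside the box at $s$, and at most $b(s)$ inside it. Hence
$$\mathbb E[(b(s)-S)_+\mathbb 1_{A_s}]=\delta(u(s),b(s),z(s))=d(s).$$
For $s>s^*$, take any $A_s\subset A_{s^*}$ of probability $1-u(s)$. The expectation and $d(s)$ are then both zero. Now (12) gives (18).

*Step 3: the general case.* Let $D_M$ be the deficit for the laws of $Y_i$ given $Y_i\le M$. These laws satisfy $(\mathcal D)$, and their survival functions lie between $\bar F_i-\bar F_i(M)$ and $\bar F_i$. Write $D^*$ for the right side of (7). By (16), stochastic ordering and Lemma 3,
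$$D^*\le D\le D_M\le D^*+\Big(b-\sum_iQ_i(0)\Big)_+\sum_i\bar F_i(M).$$
This proves (7) and $D_M\to D$ as $M\to\infty$. A weak limit of the couplings of Step 2 then satisfies (18) for finite $\mathcal C$. Each inequality in (18) defines a closed subset of the compact set of laws of couplings, so the finite intersection property gives (18) for every $\mathcal C$. □

### 5.2 Proofs of main results

**Proof of Theorem 1** Replacing $Y_1$ by $Y_1-t$, we may take $t=0$. Formulas (6) and (7) have been proved. By Lemma 1, it remains to show that $\max\mathbb E\psi(S)\ge\mathcal B(m)$ for every nondecreasing $m$.

Under $(\mathcal D)$, apply Proposition 2 to $\mathcal C=\{(m(w),b(w)):w>0\}$, take $a=a(w)$ and integrate.

Under $(\mathcal T)$, we may assume that $\nu$ is finite with bounded support. Indeed, restrict $\nu$ to $[1/M,M]$ and let $M\to\infty$. By the domination in Lemma 1, $\mathbb E\psi(S)$ converges uniformly over couplings, and $\mathcal B(m)$ converges in $[-\infty,\infty)$.

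Now approximate $F_i$ by the law with mass $1/N$ at each $Q_i((j-1/2)/N)$, $1\le j\le N$. This changes $\bar F_i$ by at most $1/N$. Put $m_N=(\lfloor Nm\rfloor-2)_+/N$. By (6), the deficit of the new marginals at $(m_N(w),b(w))$ is at most $D(m(w),b(w))$. Proposition 1 thus provides a coupling of the new marginals with
$$\mathbb E\psi(S)\ge\mathcal B(m)-\frac3N\int w\,\nu(dw).$$
These couplings are tight, and their limit points have marginals $F_1$ and $F_2$. Since $\psi$ is now bounded and continuous, the result follows. □

**Proof of Corollary 1** Write $\psi=\psi_{\alpha,p}$ and $\Phi(t)=\max\mathbb E\psi(S-t)$. Since $|\psi(x)-\psi(y)|\le|x-y|^k$, the function $\Phi$ is continuous and $\Phi(t)-\psi(-t)$ is bounded. It is strictly decreasing because the maximum is attained. So $\Phi$ has a unique zero. By (1), this zero is $\bar q^{(p)}_\alpha$, and a maximizing coupling at the zero attains it.

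Let $J(v,r)$ be the expression in braces in (8), with $J(v,\infty)=-\infty$. Index the layers by $s$ as in (4). The integrand of (5) becomes
$$\int_0^1\Big[-s\,\mathbb 1_{\{v\ge m(s)\}}+\big(\kappa s-L(v,t+\kappa s)\big)\mathbb 1_{\{v<m(s)\}}\Big]dv.$$
Fubini's theorem applies, because
$$\int_0^1\big(\kappa s-L(v,t+\kappa s)\big)_+dv=\sup_m\{m\kappa s-D(m,t+\kappa s)\}\le|t|\wedge\kappa s+\sum_i\mathbb E(|Y_i|\wedge\kappa s)$$
is integrable against $s^{k-2}ds$. With $r(v)=\inf\{s:m(s)>v\}$, Theorem 1 gives
$$\Phi(t)=(1-\alpha)(1-k)\max_{r(\cdot)\text{ nondecreasing}}\int_0^1J(v,r(v))\,dv.$$

It remains to remove the monotonicity constraint. For $0<v<1$ we have $L(v,b)\le(b-c_v)_+$, where $c_v=Q_1(1-v)+Q_2(1-v)$ for two risks and $c_v=\sum_iQ_i(0)$ under $(\mathcal D)$. So $J(v,\cdot)$ is finite on $(0,\infty)$ and continuous from $[0,\infty]$ to $[-\infty,\infty)$. It therefore has a largest maximizer.

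For $r>r'$, the difference $J(v,r)-J(v,r')$ is nondecreasing in $v$, because $L$ is. Hence the largest maximizer is nondecreasing in $v$, and the maximum can be taken inside the integral. □

**Proof of Theorem 2** Write $\psi=\psi_{\alpha,p}$ and $q=q^{(p)}_\alpha$. Let $\tau(x)=\alpha(1+k(x-1))$ be the tangent to $\psi$ at $1$. On $(-\infty,0]$, the function $\tau-\psi$ is concave, is positive at $0$, and tends to $-\infty$. It has a unique zero $-\xi<0$ there.

Let $f=\psi$ on $(-\infty,-\xi]$ and $f=\tau$ on $[-\xi,\infty)$. Then $f$ is convex, increasing and Lipschitz, with $f\ge\psi$ and $f(-\infty)=-\infty$. Define
$$\varrho(Y)=\inf\big\{t:\ \mathbb Ef\big((Y-t)/c\big)\le0\text{ for some }c>0\big\}.$$

Since $f\ge\psi$ and $\psi$ is homogeneous, $q(Y)\le\varrho(Y)<\infty$. The functional $\varrho$ is monotone, translation equivariant and positively homogeneous, and $\varrho(0)=0$. It is subadditive because
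$$f\Big(\frac{x+x'}{c+c'}\Big)\le\frac c{c+c'}f\Big(\frac xc\Big)+\frac{c'}{c+c'}f\Big(\frac{x'}{c'}\Big).$$
So $\varrho$ is coherent.

We next show that $\varrho$ equals (9). Jensen's inequality gives $\varrho(Y)\ge\varrho(Y^{[u]})\ge q(Y^{[u]})$. For the converse, by translation, it suffices to show that $\varrho(Y)>0$ implies $q(Y^{[u]})>0$ for some $u$.

Let $c(u)=(1-u)^{-1}\int_u^1Q$. As $\varrho(Y)>0$, the function $Q$ is positive near $1$. Hence
$$u=\inf\{v\in(0,1):Q(v)+\xi c(v)>0\}<1.$$
With $c=c(u)$, we have $Q\le-\xi c$ on $(0,u)$ and $Q\ge-\xi c$ on $(u,1)$. Averaging the latter inequality gives $c\ge0$. Moreover $c=0$ would force $Q=0$ on $(u,1)$, so $c>0$. Since $f$ is affine on $[-\xi,\infty)$ and $f(1)=\psi(1)$,
$$0<\mathbb Ef(Y/c)=\mathbb E\psi(Y^{[u]}/c).$$
This gives $q(Y^{[u]})>0$.

For ii), coherence gives $q(S)\le\varrho(S)\le n\varrho(Y)$. Conversely, fix $u$. Let all risks equal $Q(V)$ on $\{V\le u\}$, and otherwise let them be independent draws from the quantile levels $(u,1)$. Then $S/n\to Y^{[u]}$ in $L^1$. So $\mathbb E\psi(S/n-t)\to\mathbb E\psi(Y^{[u]}-t)$ for all $t$, and $q(S/n)\to q(Y^{[u]})$. Taking the supremum over $u$ proves ii).

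Finally, let $\varrho'\ge q$ be convex and law-invariant. For every coupling of $n$ copies of $Y$, we have $\varrho'(Y)\ge\varrho'(S/n)\ge q(S/n)$. By ii), $\varrho'\ge\varrho$. □

**Proof of Theorem 3** *Step 1: Pareto risks.* Proposition 2 with $\mathcal C=\{1\}\times\mathbb R$ provides $T$. Let $P$ range over all sums $\sum_i\lambda_iV_i^{-\gamma}$, and put
$$\theta(z)=z^{1/\gamma-k}\sup_P\mathbb E(P-z)_+^k.$$
This function is bounded, because $k\gamma<1$ and $(\sum_ix_i-z)_+^k\le\sum_i(nx_i)^k\mathbb 1_{\{x_i>z/n\}}$ for nonnegative $x_i$.

Let $A=\{P>z\}$ and $m=\mathbb P(A)$. Given $A$, the $i$th risk is stochastically smaller than $m^{-\gamma}\lambda_iV^{-\gamma}$. Hence $\mathbb E[P\wedge b\mid A]\le\mathbb E[(m^{-\gamma}T)\wedge b]$ for all $b$. Using $x^k=k(1-k)\int_0^\infty(x\wedge w)w^{k-2}dw$ for $x\ge0$, we get
$$z^{1/\gamma-k}\,\mathbb E(P-z)_+^k\le(zm^\gamma)^{1/\gamma-k}\,\mathbb E(T-zm^\gamma)_+^k.$$
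So $\theta\le\Theta$.

Conversely, for $0<m\le1$ the top $m$ levels of the risks can be coupled so that their sum is distributed as $m^{-\gamma}T$. This gives $\theta(m^{-\gamma}z)\ge z^{1/\gamma-k}\mathbb E(T-z)_+^k$. Thus $\theta(z)\to\Theta<\infty$ as $z\to\infty$.

Taking the $V_i$ independent and using strict concavity, we also get
$$\Theta\ge\theta(1)>\mathbb E(V^{-\gamma}-1)^k=1/g_p(\gamma).$$

*Step 2: general risks.* Write any coupling as $Y_i=Q_i(1-V_i)$, and let $t_\varepsilon=\sum_iQ_i(1-\varepsilon)$. We compare $(S/t_\varepsilon-1)_+^k$ with $(\varepsilon^\gamma P-1)_+^k$, built from the same $V_i$, as $\varepsilon\to0$. Both vanish outside $\{\min_iV_i\le\varepsilon\}$, an event of probability at most $n\varepsilon$.

Fix $\eta>0$. By regular variation and monotonicity, $Q_i(1-\varepsilon x)/t_\varepsilon\to\lambda_ix^{-\gamma}$ uniformly over $\eta\le x<1/\varepsilon$. So the two variables differ by a uniform $o(1)$ on $\{\min_iV_i\ge\eta\varepsilon\}$.

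The complementary event has probability at most $n\eta\varepsilon$. By subadditivity of $x^k$ and Karamata's theorem, it contributes at most $C\eta^{1-k\gamma}\varepsilon$ to either expectation for small $\varepsilon$, with $C$ independent of $\eta$ and of the coupling. Letting $\eta\to0$ and using Step 1 gives

$$\varepsilon^{-1}\sup\mathbb E(S/t_\varepsilon-1)_+^k\to\Theta. \tag{19}$$

Also $\mathbb E(1-S/t_\varepsilon)_+^k\to1$ uniformly over couplings. With $\varepsilon=x(1-\alpha)$ and $x>0$ fixed, it follows that
$$\frac{\max\mathbb E\psi_{\alpha,p}(S-t_\varepsilon)}{(1-\alpha)t_\varepsilon^k}\to x\Theta-1.$$
Take $x$ on either side of $1/\Theta$. By regular variation, $\bar q^{(p)}_\alpha\sim\Theta^\gamma\sum_iQ_i(\alpha)$. With (10), this proves i).

*Step 3: proof of ii).* Put $e_0=1/(1-\gamma)$ and
$$\Theta_\infty=\max_{0\le z\le e_0}z^{1/\gamma-k}(e_0-z)^k=e_0^{1/\gamma}(1-k\gamma)^{1/\gamma-k}(k\gamma)^k,$$
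so that $K_p(\gamma)=(g_p(\gamma)\Theta_\infty)^\gamma$. With $m=\mathbb P(T>z)$ we have $\mathbb E[T\mid T>z]\le m^{-\gamma}e_0$. Jensen's inequality gives
$$z^{1/\gamma-k}\,\mathbb E(T-z)_+^k\le(zm^\gamma)^{1/\gamma-k}(e_0-zm^\gamma)^k\le\Theta_\infty.$$
If $\lambda_i=1/n$ and the $V_i$ are independent, then $P\to e_0$ in $L^1$ as $n\to\infty$. Since $\Theta\ge\theta(z)$ for every $z$, we obtain $\Theta\to\Theta_\infty$.

*Step 4: proof of iii).* Write $Y=Y_i$, $Q=Q_i$ and $e(m)=m^{-1}\int_{1-m}^1Q$. For $t>0$,
$$\sup_u\mathbb E(Y^{[u]}/t-1)_+^k=\sup_{0<m\le1}m\,(e(m)/t-1)_+^k.$$
Here "$\le$" is Jensen's inequality on the event $\{Y^{[u]}>t\}$, and "$\ge$" follows by taking $u=1-m$.

Let $t=Q(1-\varepsilon)$ and $m=\varepsilon y$. By Karamata's theorem, $e(\varepsilon y)/t\to e_0y^{-\gamma}$ locally uniformly in $y>0$. Large values of $y$ contribute nothing, since $e$ is nonincreasing. Values $y\le\eta$ contribute $O(\varepsilon\eta^{1-k\gamma})$, since $m\,e(m)^k$ is nondecreasing. The supremum is therefore $(\Theta_\infty+o(1))\varepsilon$.

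Since $Y^{[u]}\ge0$ and $\mathbb EY^{[u]}=\mathbb EY$, we also have $\mathbb E(1-Y^{[u]}/t)_+^k\to1$ uniformly in $u$. The argument following (19) now gives $\varrho^{(p)}_\alpha(Y)\sim\Theta_\infty^\gamma Q(\alpha)$, and (10) completes the proof. □
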